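# The Number of Passes Required by Low-Memory Row-Action Methods for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods that compute the leading principal component of a matrix with $d$ columns by sweeping repeatedly over its rows, and we restrict nothing but their memory. We prove that a method with $d^{2-\delta}$ bits of memory needs on the order of $\gamma^{-1/2}\ln(d/\varepsilon)$ passes to reach accuracy $\varepsilon$ when the relative eigengap is $\gamma$, provided that $1/\gamma$ and $\ln(1/\varepsilon)$ are at most a small power of $d$. This is the rate of the Chebyshev and Lanczos methods. For constant accuracy and a slowly vanishing gap, the tradeoff between memory and passes is determined within a factor of two. The proof rests on an affine isoperimetric inequality of Busemann, Straus and Grinberg. It also gives the optimal number of passes for positive definite linear systems, and shows that a single pass requires a spectral ratio of order $\ln d/\ln\ln d$.

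## 1 Introduction

The subject of this paper is the Principal Component Analysis (PCA) problem

$$\max\left\{\|\mathbf A\mathbf x\|_2^2:\ \|\mathbf x\|_2\le1\right\},\tag{1.1}$$

where the matrix $\mathbf A\in\mathbb R^{n\times d}$ is too large to be stored and its rows $\mathbf a_1^T,\dots,\mathbf a_n^T$ are read one at a time. We denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $\mathbf A^T\mathbf A$, and by $\gamma$ a lower bound on the relative gap $1-\lambda_2/\lambda_1$.

With room for $d^2$ numbers, one pass suffices, since $\mathbf A^T\mathbf A$ can be accumulated. With room for a few vectors, the Chebyshev and Lanczos methods use $O(\gamma^{-1/2}\ln(d/\varepsilon))$ passes [18]. These methods treat a pass as one matrix-vector product, but a method that reacts to each row has much more freedom. Oja's method [19] is one example. Our motivation comes from another, the dual coordinate descent method of Beck and Teboulle [2], whose update is

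$$\mathbf z^{j+1}=\mathbf z^j+s_j\mathbf a_{i_j},$$

with $s_j$ obtained from stored dual variables and a root of a quartic equation. Its iterates are neither stochastic gradient iterates nor Krylov vectors. It is natural to ask how much a well-designed single-row rule can gain. We therefore look for a lower bound on the number of passes that

(A) holds for every method with subquadratic memory, whatever it stores and however it processes a row;

(B) matches the best known methods in the gap, the dimension and the accuracy.

We obtain both. For a method with $M\le d^{2-\delta}$ bits, the number of passes satisfies (Theorem 5.3)

$$p\ \ge\ c\,\delta\,\frac{\ln(d/\varepsilon)}{\sqrt\gamma}.$$

For constant accuracy the result is more precise. If $M=d^a$ with $1<a<2$, the gap tends to zero slowly, and $\lambda_1$ is known, then the optimal number of passes $p^*$ satisfies (Corollary 5.1)

$$(1-o(1))\frac{\ln(d^2/M)}{8\sqrt\gamma}\ \le\ p^*\ \le\ (1+o(1))\frac{\ln(d^2/M)}{4\sqrt\gamma}.$$

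Earlier bounds achieve one of the two objectives. Regarding (B), Simchowitz, El Alaoui and Recht [23] proved that $\Omega(\gamma^{-1/2}\ln d)$ matrix-vector products are necessary; see [5, 10, 21] for linear systems. Kacham and Woodruff [15] bounded the number of rounds of linear measurements needed for matrix recovery, and Arjevani and Shamir [1] bounded the number of communication rounds of methods that obey a span condition. None of these applies to a method that sees whole rows and processes them arbitrarily.

Regarding (A), Dagan, Kur and Shamir [7] showed that finding an approximate null vector in one pass takes quadratic memory. Price and Xun [20] and Kacham and Woodruff [16] proved one-pass bounds for PCA at accuracy of order $(\lambda_2/\lambda_1)^2$. Sharan, Sidford and Valiant [22] obtained a memory-sample tradeoff for regression from independent samples. To our knowledge, no bound of order $\gamma^{-1/2}$ on the number of passes was known for general methods with superlinear memory.

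In our hard instance, the two halves of the data span two random subspaces that share a hidden line. As in [23], we show that the information about a planted vector grows at most geometrically. Random subspaces appear in the communication bounds of [7, 17], and comparing a protocol on dependent and independent inputs is a familiar device in distributed estimation [4, 14]. The new ingredient is that the Busemann–Straus–Grinberg inequality yields the sharp growth factor for arbitrary messages, however often the data are reread. The dependence on $\varepsilon$ is then obtained by rational extrapolation.

The results concern passes in a fixed order. They cover the cyclic form of the method of [2], but not independent sampling of the rows. They also leave open the range $M>\gamma d^2$.

**Paper Layout.** Section 2 collects facts on random subspaces and puts the isoperimetric inequality in the form that we need. Section 3 defines the class of methods. The hidden line problem and its information recursion are the subject of Section 4. Section 5 contains the lower bounds for PCA and a matching method. Section 6 treats linear systems and large spectral ratios.

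**Notation.** We write vectors and matrices in boldface. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, $\sigma$ for the uniform probability measure on the unit sphere $S^{d-1}$, and $\omega_j$ for the volume of the unit ball of $\mathbb R^j$. Relative entropy $D(\cdot\|\cdot)$, entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are measured in nats. The dimension $d$ is always assumed to exceed a sufficiently large constant, which may depend on $\delta$ in statements that involve $\delta$.

## 2 Prelude on Random Subspaces

### 2.1 Entropy and Gaussian Matrices

We will use the Gibbs variational inequality: for a probability measure $\nu$ on $S^{d-1}$ and a Borel function $\varphi$ that is bounded above,

$$\int\varphi\,d\nu\le D(\nu\|\sigma)+\ln\int e^{\varphi}\,d\sigma.\tag{2.1}$$

**Lemma 2.1.** *Let $\mathbf v\sim\sigma$, let $\tau$ be a random variable with finitely many values, and let the unit vector $\hat{\mathbf x}$ be a function of $\tau$. Then*

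$$\mathbb E\langle\hat{\mathbf x},\mathbf v\rangle^2\le\frac{4I(\mathbf v;\tau)+2}{d}.$$

*Proof.* For a fixed unit vector $\mathbf x$, the even moments of $\sqrt d\langle\mathbf x,\mathbf v\rangle$ are at most those of a standard normal variable. Hence $\int e^{d\langle\mathbf x,\mathbf v\rangle^2/4}d\sigma\le\sqrt2$. Apply (2.1) to the conditional law of $\mathbf v$ given $\tau$, and average over $\tau$. □

The following estimates are classical [9, 12].

**Theorem 2.1.** *Let $\boldsymbol\Gamma\in\mathbb R^{r\times m}$ have independent standard normal entries, and let $s>0$. Each of the following statements fails with probability at most $e^{-s^2/2}$.*

*(a) $\|\boldsymbol\Gamma\|\le\sqrt r+\sqrt m+s$.*

*(b) $\min_{\|\mathbf u\|=1}\|\boldsymbol\Gamma\mathbf u\|\ge\sqrt r-\sqrt m-s$.*

*(c) $\min_{\mathbf u\in T}\|\boldsymbol\Gamma\mathbf u\|\ge\sqrt r-1-w(T)-s$. Here $T\subseteq S^{m-1}$ is a fixed compact set, and $w(T)=\mathbb E\max_{\mathbf u\in T}\langle\boldsymbol\xi,\mathbf u\rangle$ for a standard normal vector $\boldsymbol\xi$.*

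### 2.2 The Busemann–Straus–Grinberg Inequality

Fix $1\le k<d$. Let $\mu$ be the uniform probability measure on the $k$-dimensional subspaces of $\mathbb R^d$, and let $\mu_{\mathbf v}$ be the uniform probability measure on those that contain $\mathbf v$. Let $\sigma_V$ be the uniform probability measure on $S^{d-1}\cap V$. There is only one orthogonally invariant probability measure on pairs $(\mathbf v,V)$ with $\mathbf v\in V$, and therefore

$$\sigma(d\mathbf v)\,\mu_{\mathbf v}(dV)=\mu(dV)\,\sigma_V(d\mathbf v).\tag{2.2}$$

The next inequality is due to Busemann and Straus [6] and Grinberg [13]. For its validity without convexity, see [8, 11].

**Theorem 2.2.** *For every bounded Borel set $C\subset\mathbb R^d$,*

$$\int\mathrm{vol}_k(C\cap V)^d\,d\mu(V)\le\frac{\omega_k^d}{\omega_d^k}\,\mathrm{vol}_d(C)^k.$$

We use it to bound what an event concerning $V$ says about a vector in $V$.

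**Lemma 2.2.** *Let $\mathcal A$ be a Borel set of subspaces with $\mu(\mathcal A)>0$. Put $L(\mathbf v)=\mu_{\mathbf v}(\mathcal A)/\mu(\mathcal A)$ and $\beta=1-k/d$. Then for every probability measure $\nu$ on $S^{d-1}$,*

$$\int\ln L\,d\nu\le\beta D(\nu\|\sigma)+\frac1d\ln\frac1{\mu(\mathcal A)}.$$

*Proof.* For a bounded Borel function $f\ge0$ on the sphere, write $Rf(V)=\int f\,d\sigma_V$. Consider the set $C=\{r\mathbf v:\mathbf v\in S^{d-1},\ 0\le r\le f(\mathbf v)^{1/k}\}$. In polar coordinates,

$$\mathrm{vol}_k(C\cap V)=\omega_kRf(V),\qquad\mathrm{vol}_d(C)=\omega_d\int f^{d/k}d\sigma.$$

Theorem 2.2 thus reads

$$\int(Rf)^d\,d\mu\le\Big(\int f^{d/k}d\sigma\Big)^k.\tag{2.3}$$

Take $f=L^{k/(d-k)}$, so that $fL=f^{d/k}=L^{1/\beta}$, and let $Z=\int L^{1/\beta}d\sigma\in(0,\infty)$. By (2.2), Hölder's inequality and (2.3),

$$Z=\int fL\,d\sigma=\frac1{\mu(\mathcal A)}\int_{\mathcal A}Rf\,d\mu\le\mu(\mathcal A)^{-1/d}Z^{k/d}.$$

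Hence $Z^\beta\le\mu(\mathcal A)^{-1/d}$. Now apply (2.1) with $\varphi=\beta^{-1}\ln L$ and multiply by $\beta$. □

## 3 Problem Formulation

**Definition 3.1 ($(p,M)$-method).** A **$(p,M)$-method** is a scheme of the following form, where the maps $F_{j,i}$ and $G$ are arbitrary Borel maps.

> **General Row-Action Method**
>
> **Initialization.** Draw a random seed $\zeta$, independent of the data, and set the state to $\mathbf s=\mathbf 0\in\{0,1\}^M$.
>
> **General Step.** For $j=1,\dots,p$ and then $i=1,\dots,n$, update $\mathbf s\leftarrow F_{j,i}(\mathbf s,\mathbf a_i,\zeta)\in\{0,1\}^M$.
>
> **Output.** $\hat{\mathbf x}=G(\mathbf s,\zeta)$.

Only the state is charged. The seed, the current row, the output and all computations are free.

**Example 3.1.** The method of [2] performs exact coordinate maximization on the Toland-dual of (1.1),

$$\max_{\mathbf y\in\mathbb R^n}\Big\{\|\mathbf A^T\mathbf y\|-\frac12\|\mathbf y\|^2\Big\},$$

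and stores $\mathbf y$ and $\mathbf z=\mathbf A^T\mathbf y$. With cyclic indices and words of $w$ bits, it is a $(p,M)$-method with $M=O((n+d)w)$. Its over-relaxed and accelerated variants also fit the definition, as do the cyclic Oja method, block Krylov methods, and methods that maintain a sketch of the data or a low-rank preconditioner.

Square matrices will suffice for the lower bounds.

**Definition 3.2.** The class $\mathcal P(d,\gamma)$ consists of the matrices $\mathbf A\in\mathbb R^{d\times d}$ with $2\le\lambda_1\le5$ and $\lambda_2\le(1-\gamma)\lambda_1$. A method is **$\varepsilon$-accurate** on a class if, for every matrix in the class, with probability at least $2/3$ it outputs a unit vector satisfying

$$\langle\hat{\mathbf x},\mathbf v\rangle^2\ge1-\varepsilon,$$

where $\mathbf v$ is a unit leading eigenvector of $\mathbf A^T\mathbf A$.

**Remark 3.1.** On $\mathcal P(d,\gamma)$, a unit vector with $\|\mathbf A\hat{\mathbf x}\|^2\ge(1-\gamma\varepsilon)\lambda_1$ satisfies $\langle\hat{\mathbf x},\mathbf v\rangle^2\ge1-\varepsilon$. Our bounds therefore also apply to the objective value of (1.1). If centered data are required, each row $\mathbf a_i$ can be replaced by the pair $\pm\mathbf a_i/\sqrt2$.

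## 4 The Hidden Line Problem

Fix $N\ge2$ and $2\le k\le d/N$. Draw $\mathbf v\sim\sigma$, and given $\mathbf v$, draw $V_1,\dots,V_N$ independently from $\mu_{\mathbf v}$. Player $i$ receives $V_i$, and the players wish to estimate $\mathbf v$.

In a **protocol**, the players speak in the cyclic order $1,\dots,N,1,\dots$. Each message is a public string of $B$ bits. It is a Borel function of the speaker's subspace, the earlier messages and a public random seed. The output is a function of the messages and the seed.

To relate this to (1.1), let $\mathbf P_i$ be the orthogonal projector onto $V_i$. Let $\mathbf A$ be the $d\times d$ matrix whose rows are orthonormal bases of $V_1,\dots,V_N$, in this order, followed by zero rows. Then

$$\mathbf A^T\mathbf A=\boldsymbol\Sigma\equiv\sum_{i=1}^N\mathbf P_i=N\mathbf v\mathbf v^T+\sum_{i=1}^N\mathbf P_i',\tag{4.1}$$

where $\mathbf P_i'$ projects onto $V_i'=V_i\cap\mathbf v^\perp$. Given $\mathbf v$, the $V_i'$ are independent uniform $(k-1)$-dimensional subspaces of $\mathbf v^\perp$.

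A $(p,M)$-method applied to $\mathbf A$ yields a protocol with $Np$ messages of $M$ bits. Each player feeds its own rows to the method and announces the resulting state, and the last player also feeds the remaining rows.

### 4.1 The Growth of Information

**Theorem 4.1.** *Fix a protocol and a value of its seed. Let $\tau_t$ be the list of its first $t$ messages. Put $I_t=I(\mathbf v;\tau_t)$, with $I_t=0$ for $t\le0$. Then for every $t\ge1$,*

$$k\,I_t\le(d-k)\sum_{j=1}^{N-1}I_{t-j}+H(\tau_t).\tag{4.2}$$

*Proof.* For a list $\tau$ of $t$ strings, let $\mathcal A_i(\tau)$ be the set of subspaces for which player $i$, at each of its turns, would answer the preceding part of $\tau$ with the string listed in $\tau$. Then $\tau_t=\tau$ if and only if $V_i\in\mathcal A_i(\tau)$ for all $i$. Consequently,

$$P(\tau\mid\mathbf v)=\prod_{i=1}^N\mu_{\mathbf v}(\mathcal A_i(\tau)).$$

Let $P(\tau)$ be the law of $\tau_t$, and define

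$$Q(\tau)=\prod_{i=1}^N\mu(\mathcal A_i(\tau)).$$

This is a probability distribution, namely the law of the messages when the subspaces are drawn independently from $\mu$. Each $V_i$ has law $\mu$, so $P(\tau)>0$ implies $Q(\tau)>0$. Hence $\Phi=D(P\|Q)$ is finite and nonnegative.

Put $L_i=\mu_{\mathbf v}(\mathcal A_i(\tau_t))/\mu(\mathcal A_i(\tau_t))$. Then

$$I_t+\Phi=\mathbb E\ln\frac{P(\tau_t\mid\mathbf v)}{Q(\tau_t)}=\sum_{i=1}^N\mathbb E\ln L_i.\tag{4.3}$$

Let $t_i\le t$ be the last time at which player $i$ spoke, with $t_i=0$ if it has not yet spoken. The set $\mathcal A_i(\tau_t)$ is already determined by $\tau_{t_i}$. We may therefore condition on $\tau_{t_i}$ and apply Lemma 2.2, with $\nu$ the conditional law of $\mathbf v$. Averaging gives

$$\mathbb E\ln L_i\le\beta I_{t_i}+\frac1d\,\mathbb E\ln\frac1{\mu(\mathcal A_i(\tau_t))}.\tag{4.4}$$

Sum (4.4) over $i$, and note that $\mathbb E\ln(1/Q(\tau_t))=H(\tau_t)+\Phi$. Together with (4.3), this yields

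$$I_t+\Phi\le\beta\sum_{j=0}^{N-1}I_{t-j}+\frac{H(\tau_t)+\Phi}{d}.$$

Since $\Phi\ge\Phi/d$, both terms containing $\Phi$ can be dropped. Moving $\beta I_t$ to the left and multiplying by $d$ proves (4.2). □

### 4.2 Two Players

For $1/d\le\gamma\le1/10$, let $k(\gamma)$ be the largest integer $k$ such that

$$\eta\equiv1-\frac{2k}d\ \ge\ 2\sqrt{\gamma(1-\gamma)}+\frac{15}{\sqrt d},$$

and put $q=(d-k)/k=(1+\eta)/(1-\eta)$. For large $d$ we have $\eta\le0.68$, and hence $k\ge0.16d$ and $\ln q\le4\eta$. Also $\eta\le2\sqrt\gamma+16/\sqrt d\le18\sqrt\gamma$. Therefore

$$\ln q\le72\sqrt\gamma,\qquad\text{and}\qquad\ln q=(4+o(1))\sqrt\gamma\ \text{ if }\gamma\to0\text{ and }\gamma d\to\infty.\tag{4.5}$$

**Lemma 4.1.** *Let $N=2$ and $k=k(\gamma)$. Then $\lambda_1(\boldsymbol\Sigma)=2$ with eigenvector $\mathbf v$, and with probability at least $0.98$, $\lambda_2(\boldsymbol\Sigma)\le2(1-\gamma)$.*

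*Proof.* By (4.1), $\lambda_2=\|\mathbf P_1'+\mathbf P_2'\|$. This norm equals one plus the cosine of the smallest angle between $V_1'$ and $V_2'$. It suffices to show that this angle exceeds $\theta$, where $\cos\theta=1-2\gamma$ and $\sin\theta=2\sqrt{\gamma(1-\gamma)}$.

Condition on $\mathbf v$ and $V_1'$. Let $T$ be the set of unit vectors in $\mathbf v^\perp$ whose angle with $V_1'$ is at most $\theta$. Represent $V_2'$ as the kernel of a standard normal matrix $\boldsymbol\Gamma\in\mathbb R^{(d-k)\times(d-1)}$.

Define acute angles by $\sin\psi=\sqrt{k/d}$ and $\theta_0=\pi/2-2\psi$. Then $\sin\theta_0=\eta$, so

$$\theta_0-\theta\ge\sin\theta_0-\sin\theta\ge15/\sqrt d\ge6/\sqrt k.$$

Let $\boldsymbol\xi_1\in\mathbb R^{k-1}$ and $\boldsymbol\xi_2\in\mathbb R^{d-k}$ be independent standard normal vectors. Their norms have means at most $\sqrt k$ and $\sqrt{d-k}$, and variances at most one. Thus

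$$w(T)=\mathbb E\max_{0\le\phi\le\theta}\big(\|\boldsymbol\xi_1\|\cos\phi+\|\boldsymbol\xi_2\|\sin\phi\big)\le\sqrt d\sin(\psi+\theta)+\sqrt2.$$

We have $\sqrt{d-k}=\sqrt d\sin(\psi+\theta_0)$, and the cosine is at least $\sin\psi$ on $[0,\psi+\theta_0]$. It follows that

$$\sqrt{d-k}-1-w(T)\ge\sqrt k\,(\theta_0-\theta)-1-\sqrt2>3.$$

By Theorem 2.1(c), the kernel of $\boldsymbol\Gamma$ misses $T$ with probability at least $1-e^{-9/2}>0.98$. □

**Theorem 4.2.** *Let $N=2$ and $k=k(\gamma)$. If a protocol with $t$ messages of $B$ bits outputs a unit vector $\hat{\mathbf x}$, then*

$$\mathbb E\langle\hat{\mathbf x},\mathbf v\rangle^2\le\frac{B}{\gamma d^2}\,q^t+\frac2d.\tag{4.6}$$

*In particular, if $\langle\hat{\mathbf x},\mathbf v\rangle^2\ge1/2$ with probability at least $1/2$, then*

$$t\ge\frac1{\ln q}\ln\frac{\gamma d^2}{5B}.\tag{4.7}$$

*Proof.* Fix the seed. Since $H(\tau_j)\le jB\ln2$, Theorem 4.1 gives $I_j\le qI_{j-1}+jB\ln2/k$. Hence

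$$I_t\le\frac{B\ln2}k\,q^t\sum_{j\ge1}jq^{-j}=\frac{B\ln2}k\cdot\frac{1-\eta^2}{4\eta^2}\,q^t\le\frac{B\ln2}{\eta^2d}\,q^t,$$

where we used $k=(1-\eta)d/2$. Apply Lemma 2.1, use $\eta^2\ge3.6\gamma$, and average over the seed to obtain (4.6). Under the additional assumption, the left-hand side of (4.6) is at least $1/4$, which gives (4.7). □

## 5 The Number of Passes for PCA

### 5.1 Constant Accuracy

**Theorem 5.1.** *Let $1/d\le\gamma\le1/10$. Suppose that a $(p,M)$-method is $\frac12$-accurate on the matrices of $\mathcal P(d,\gamma)$ with $\lambda_1=2$. Then*

$$p\ge\frac1{144\sqrt\gamma}\ln\frac{\gamma d^2}{5M}.$$

*If $\gamma\to0$ and $\gamma d\to\infty$, the constant $144$ can be replaced by $8+o(1)$.*

*Proof.* By Lemma 4.1, the matrix in (4.1) belongs to the stated class with probability at least $0.98$. The method thus gives a protocol with $2p$ messages of $M$ bits whose success probability is at least $0.98\cdot\frac23>\frac12$. The result follows from (4.7) and (4.5). □

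**Remark 5.1.** The proof counts only the transitions between the two blocks of rows. The bound persists if, between two transitions, the method has unlimited workspace and reads the current block in any order and any number of times.

### 5.2 A Matching Method

The upper bound is attained by the classical block Chebyshev iteration. We include the short analysis in order to track its memory and its constant.

> **Block Chebyshev Method**
>
> **Input.** $\gamma$, a block size $8\le b\le d$, and a number of passes $p$. Write $\mathbf S=(1-\gamma)^{-1}\sum_i\mathbf a_i\mathbf a_i^T-\mathbf I$.
>
> **Initialization.** Draw a uniformly random $\mathbf Y_0\in\mathbb R^{d\times b}$ with orthonormal columns. In the first pass, compute $\mathbf Y_1=\mathbf S\mathbf Y_0$.
>
> **General Step.** For $j=1,\dots,p-1$, compute $\mathbf Y_{j+1}=2\mathbf S\mathbf Y_j-\mathbf Y_{j-1}$ in one pass.
>
> **Output.** A leading left singular vector of $\mathbf Y_p$.

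**Theorem 5.2.** *Let $\gamma\le1/10$ and $\varepsilon\le1/2$. With*

$$p=\Big\lceil\frac1{4\sqrt\gamma}\ln\frac{160d}{b\varepsilon}\Big\rceil\qquad\text{and}\qquad M=O\Big(bd\ln\frac d{\gamma\varepsilon}\Big),$$

*the method is $\varepsilon$-accurate on the matrices of $\mathcal P(d,\gamma)$ with $\lambda_1=2$.*

*Proof.* In exact arithmetic $\mathbf Y_p=T_p(\mathbf S)\mathbf Y_0$, where $T_p$ is the Chebyshev polynomial. Hence $\|(\mathbf I-\mathbf v\mathbf v^T)\mathbf Y_p\|\le1$ and $\mathbf v^T\mathbf Y_p=\Theta\,\mathbf v^T\mathbf Y_0$, where

$$\Theta=T_p\Big(\frac{1+\gamma}{1-\gamma}\Big)\in\Big[\tfrac12e^{2p\sqrt\gamma},\,e^{3p\sqrt\gamma}\Big].$$

The variable $\|\mathbf Y_0^T\mathbf v\|^2$ has mean $b/d$ and variance at most $2b/d^2$. By Chebyshev's inequality it is at least $b/(10d)$ with probability at least $2/3$. In that case $\|\mathbf Y_p\|\ge2/\sqrt\varepsilon$.

A rounding error reaches $\mathbf Y_p$ multiplied by a Chebyshev polynomial of the second kind in $\mathbf S$, of norm at most $p\Theta$. This factor and all stored entries are bounded by a polynomial in $d/(\gamma\varepsilon)$. Words of $O(\ln(d/(\gamma\varepsilon)))$ bits therefore keep the total error below $1/4$ in norm. The component of the output orthogonal to $\mathbf v$ then has norm at most $\frac54\big/\big(\frac2{\sqrt\varepsilon}-\frac14\big)\le\sqrt\varepsilon$. □

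**Corollary 5.1.** *Fix $1<a<2$. Let $M=d^a$, and let $\gamma\to0$ with $\gamma=d^{-o(1)}$. The least number of passes $p^*$ in the setting of Theorem 5.1 satisfies*

$$(1-o(1))\frac{(2-a)\ln d}{8\sqrt\gamma}\le p^*\le(1+o(1))\frac{(2-a)\ln d}{4\sqrt\gamma}.$$

*Proof.* Combine Theorem 5.1 with Theorem 5.2 for $b=d^{a-1-o(1)}$. □

**Remark 5.2.** If $\lambda_1\in[2,5]$ is unknown, replace the endpoint $2(1-\gamma)$ of the Chebyshev interval by each point of a grid of spacing $\gamma$, and perform these $O(1/\gamma)$ runs in parallel with $b=8$. One endpoint lies in $[(1-\gamma)\lambda_1,(1-\gamma/2)\lambda_1]$. Discard the runs that overflow, and use one more pass to select the best objective value. This gives an $\varepsilon$-accurate method on all of $\mathcal P(d,\gamma)$ with $O(\gamma^{-1/2}\ln\frac d{\gamma\varepsilon})$ passes and $O(\gamma^{-1}d\ln\frac d{\gamma\varepsilon})$ bits.

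### 5.3 High Accuracy

Theorem 5.1 does not depend on $\varepsilon$. To obtain this dependence, we show that accurate solutions of several problems with gap $\gamma$, computed in parallel, solve a hidden line problem with a much smaller gap.

Let $\gamma\le1/10$, let $K\ge4\ln d$ be an integer, and put

$$\gamma'=\gamma\Big(\frac{4\ln d}K\Big)^2\le\gamma.$$

We call $z_1<\dots<z_K$ **admissible** if they lie in $[2+4\gamma,2+8\gamma]$ and consecutive ones differ by at least $\gamma/K$. The function in the next lemma is a Chebyshev–Markov rational function; see [3].

**Lemma 5.1.** *For admissible $z_1,\dots,z_K$ there is a function*

$$r(x)=c_0+\sum_{j=1}^K\frac{c_j}{z_j-x},\qquad|c_j|\le e^{6K},$$

*such that $|r(x)|\le1$ for $x\le2(1-\gamma')$, and $r(2)\ge d^3/2$.*

*Proof.* Put $\ell=2(1-\gamma')$, $u^2=x-\ell$ and $u_j=\sqrt{z_j-\ell}\le\sqrt{10\gamma}$. Define

$$r=\frac12\Big(\prod_j\frac{u_j+u}{u_j-u}+\prod_j\frac{u_j-u}{u_j+u}\Big)=\frac{\prod_j(u_j+u)^2+\prod_j(u_j-u)^2}{2\prod_j(z_j-x)}.$$

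The last numerator is even in $u$, so it is a polynomial of degree $K$ in $x$. Thus $r$ has the required form, with $|c_0|=1$.

For $x\le\ell$, the number $u$ is purely imaginary, and every quotient $(u_j+u)/(u_j-u)$ has modulus one. Hence $|r(x)|\le1$. For $x=2$ we have $u=\sqrt{2\gamma'}<u_j$, and

$$2r(2)\ge\exp\Big(\sum_j\frac{2u}{u_j}\Big)\ge\exp\Big(2K\sqrt{\frac{\gamma'}{5\gamma}}\Big)\ge d^3.$$

Finally, for $j\ge1$,

$$|c_j|=2u_j^2\prod_{i\ne j}\frac{(u_i+u_j)^2}{|z_i-z_j|}\le\frac{2(40K)^{K-1}}{(j-1)!\,(K-j)!}\le\frac{2(80K)^{K-1}}{(K-1)!}\le(80e)^K\le e^{6K}.\qquad\square$$

**Lemma 5.2.** *Let $\delta\in(0,1)$, $d^{-\delta/10}\le\gamma\le1/10$ and $4\ln d\le K\le2d^{\delta/10}$. Consider the hidden line problem with $N=2$ and $k=k(\gamma')$, and let $\mathbf g\sim\sigma$ be part of the public seed. Suppose that a protocol with $t$ messages of $B\le d^{2-3\delta/4}$ bits outputs, with probability at least $2/3$, admissible numbers $z_j$ and vectors $\mathbf w_j$ such that*

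$$\|\mathbf w_j-(z_j\mathbf I-\boldsymbol\Sigma)^{-1}\mathbf g\|\le e^{-7K},\qquad j=1,\dots,K.\tag{5.1}$$

*Then $t\ge\delta K/(1000\sqrt\gamma)$.*

*Proof.* Note that $\gamma'\ge4d^{-3\delta/10}\ge1/d$, so $k(\gamma')$ is defined. The probability that $|\langle\mathbf g,\mathbf v\rangle|<1/d$ is at most $d^{-1/2}$. By Lemma 4.1, with probability at least $1/2$ the protocol succeeds, $|\langle\mathbf g,\mathbf v\rangle|\ge1/d$, and $\lambda_2(\boldsymbol\Sigma)\le2(1-\gamma')$.

On this event, $\mathbf w=c_0\mathbf g+\sum_jc_j\mathbf w_j$ is within distance $Ke^{-K}\le1$ of $r(\boldsymbol\Sigma)\mathbf g$. The latter is within distance one of $r(2)\langle\mathbf g,\mathbf v\rangle\mathbf v$, whose norm is at least $d^2/2$. Hence $\hat{\mathbf x}=\mathbf w/\|\mathbf w\|$ satisfies $\langle\hat{\mathbf x},\mathbf v\rangle^2\ge1/2$.

Computing $\hat{\mathbf x}$ takes no further messages. Since $\gamma'd^2/(5B)\ge d^{\delta/3}$, inequalities (4.7) and (4.5), applied with $\gamma'$, give

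$$t\ge\frac{\delta\ln d}{3\cdot72\sqrt{\gamma'}}=\frac{\delta K}{864\sqrt\gamma}.\qquad\square$$

We can now prove the main result.

**Theorem 5.3.** *Let $\delta\in(0,1)$, $\gamma\le1/10$ and $\varepsilon\le1/2$, with $\max\{1/\gamma,\ln(1/\varepsilon)\}\le d^{\delta/10}$. Every $(p,M)$-method with $M\le d^{2-\delta}$ that is $\varepsilon$-accurate on $\mathcal P(d,\gamma)$ satisfies*

$$p\ge10^{-5}\,\delta\,\frac{\ln(d/\varepsilon)}{\sqrt\gamma}.$$

*Proof.* Let $K=\lfloor\ln(1/\varepsilon)/20\rfloor$. If $K<4\ln d$, then $\ln(d/\varepsilon)\le100\ln d$, and the claim follows from Theorem 5.1 because $\gamma d^2/(5M)\ge d^{\delta/2}$. Assume therefore that $K\ge4\ln d$, so that $\varepsilon\le e^{-20K}\le d^{-80}$. We construct a protocol as in Lemma 5.2.

*The auxiliary problems.* Let $h=\gamma/K$, and let $\rho$ range over the multiples of $h$ in $[0,3]$. Obtain $\mathbf A_\rho$ from the matrix in (4.1) by replacing its last zero row with $\sqrt\rho\,\mathbf g^T$. Put

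$$z(\rho)=\lambda_1(\boldsymbol\Sigma+\rho\mathbf g\mathbf g^T)\in[2,5].$$

This function is nondecreasing and $1$-Lipschitz, with $z(0)=2$ and $z(\rho)\ge\rho$. By interlacing, the second eigenvalue is at most $2$. Call $\rho$ *good* if $z(\rho)\ge2+3\gamma$. For good $\rho$ we have $\mathbf A_\rho\in\mathcal P(d,\gamma)$.

*The protocol.* For each $\rho$, the players run $\lceil2\ln d\rceil$ independent copies of the method on $\mathbf A_\rho$. All runs proceed in parallel, which takes $2p$ messages. In two more messages, each player $i$ announces $\|\mathbf P_i\mathbf x\|^2$ to within $\varepsilon/2$ for every output $\mathbf x$. Every value $\|\mathbf A_\rho\mathbf x\|^2$ is then known to within $\varepsilon$. For each $\rho$, let $\mathbf x_\rho$ be the output with the largest estimated value, and let $\hat z_\rho$ be that estimate. The message length is

$$B=O\big(K\gamma^{-1}d^{2-\delta}\ln d\big)\le d^{2-3\delta/4}.$$

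We always have $\hat z_\rho\le z(\rho)+\varepsilon$, so $\hat z_\rho\ge2+4\gamma$ implies that $\rho$ is good. With probability at least $1-1/d$, some copy succeeds for every good $\rho$. On this event, for all good $\rho$,

$$|\hat z_\rho-z(\rho)|\le6\varepsilon,\qquad\|\mathbf A_\rho\mathbf x_\rho\|^2\ge z(\rho)-7\varepsilon.\tag{5.2}$$

Consecutive values $z(\rho)$ differ by at most $h$, and $6\varepsilon\le h/2$. Hence every closed subinterval of $[2+4\gamma,2+8\gamma]$ of length $2h$ contains some $\hat z_\rho$. For $j=1,\dots,K$, choose $\rho$ with $\hat z_\rho-2-4\gamma\in[(4j-4)h,(4j-2)h]$, and set

$$z_j=\hat z_\rho,\qquad\mathbf w_j=\frac{\mathbf x_\rho}{\rho\langle\mathbf g,\mathbf x_\rho\rangle}.$$

The numbers $z_j$ are admissible.

*The error.* Fix $j$ and the corresponding $\rho$. Write $z=z(\rho)$, and let $\mathbf x^*$ be a unit leading eigenvector of $\boldsymbol\Sigma+\rho\mathbf g\mathbf g^T$. The eigenvalue equation $(z\mathbf I-\boldsymbol\Sigma)\mathbf x^*=\rho\langle\mathbf g,\mathbf x^*\rangle\mathbf g$ gives

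$$|\rho\langle\mathbf g,\mathbf x^*\rangle|\ge z-2\ge3\gamma,\qquad(z\mathbf I-\boldsymbol\Sigma)^{-1}\mathbf g=\frac{\mathbf x^*}{\rho\langle\mathbf g,\mathbf x^*\rangle}.$$

By (5.2), $1-\langle\mathbf x_\rho,\mathbf x^*\rangle^2\le7\varepsilon/(3\gamma)$. For a suitable sign of $\mathbf x^*$ we thus have $\|\mathbf x_\rho-\mathbf x^*\|\le3\sqrt{\varepsilon/\gamma}$. It follows that $\mathbf w_j$ is within $O(\sqrt\varepsilon\,\gamma^{-5/2})$ of $(z\mathbf I-\boldsymbol\Sigma)^{-1}\mathbf g$. Replacing $z$ by $z_j$ changes this vector by $O(\varepsilon\gamma^{-2})$. Since $\sqrt\varepsilon\le e^{-10K}$ and $\gamma^{-5/2}\le e^K$, condition (5.1) holds.

Lemma 5.2 now gives $4p\ge2p+2\ge\delta K/(1000\sqrt\gamma)$. The result follows since $\ln(d/\varepsilon)\le21K$. □

## 6 Two Further Consequences

### 6.1 Linear Systems

Consider the problem

$$\text{(LS)}\qquad\min_{\mathbf x\in\mathbb R^d}\Big\{\frac12\|\mathbf A\mathbf x\|^2-\langle\mathbf c,\mathbf x\rangle\Big\},$$

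where $\mathbf A\in\mathbb R^{3d\times d}$ satisfies $\frac3\kappa\mathbf I\preceq\mathbf A^T\mathbf A\preceq3\mathbf I$. The unit vector $\mathbf c$ is available to the method at no cost in memory. We require that, on every instance, $\|\hat{\mathbf x}-\mathbf x^*\|\le\varepsilon\|\mathbf x^*\|$ with probability at least $2/3$, where $\mathbf x^*$ is the minimizer. The Chebyshev iteration achieves this with a few vectors and $O(\sqrt\kappa\ln(1/\varepsilon))$ passes.

**Theorem 6.1.** *Let $\delta\in(0,1)$, $\kappa\ge10$ and $\varepsilon\le1/10$, with $\max\{\kappa,\ln(1/\varepsilon)\}\le d^{\delta/10}$. Every $(p,M)$-method for (LS) with $M\le d^{2-\delta}$ satisfies*

$$p\ge10^{-5}\,\delta\sqrt\kappa\,\ln(1/\varepsilon).$$

*Proof.* We use Lemma 5.2 with

$$\gamma=1/\kappa,\qquad K=\lceil\max\{4\ln d,\ln(1/\varepsilon)\}\rceil,\qquad z_j=2+4\gamma+j\gamma/K.$$

Let $\mathbf A_j$ consist of the three row blocks $\mathbf I-\mathbf P_1$, $\mathbf I-\mathbf P_2$ and $\sqrt{z_j-2}\,\mathbf I$. Then $\mathbf A_j^T\mathbf A_j=z_j\mathbf I-\boldsymbol\Sigma$ has its spectrum in $[4/\kappa,3]$. For all $j$ in parallel, the players start from $\mathbf w_j=\mathbf 0$ and repeat the following stage.

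(a) Each player $i$ announces $\mathbf P_i\mathbf w_j$ with an error of norm at most $e^{-9K}$. This determines a vector $\mathbf r_j$ within distance $2e^{-9K}$ of the residual $\mathbf g-(z_j\mathbf I-\boldsymbol\Sigma)\mathbf w_j$.

(b) If $\mathbf r_j\ne\mathbf 0$, they run $\lceil40\ln d\rceil$ independent copies of the method on $\mathbf A_j$ with $\mathbf c=\mathbf r_j/\|\mathbf r_j\|$.

(c) They select the output that is the center of the smallest ball containing more than half of the outputs, multiply it by $\|\mathbf r_j\|$, and add it to $\mathbf w_j$.

By Hoeffding's inequality, more than half of the copies in (b) succeed, except with probability at most $d^{-2}$. The selected output then has relative error at most $3\varepsilon\le\sqrt\varepsilon$. If $E$ and $E'$ denote the left-hand side of (5.1) before and after the stage, we obtain

$$E'\le\sqrt\varepsilon\,E+\kappa e^{-9K}.$$

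Initially $E\le\kappa$. After $J=\lceil16K/\ln(1/\varepsilon)\rceil$ stages we therefore have $E\le2\kappa e^{-8K}\le e^{-7K}$. Since $KJ\le d$, this holds for all $j$ with probability at least $1-1/d$.

On this event $\|\mathbf w_j\|=O(\kappa)$ throughout, so $O(dK)$ bits for each $j$ suffice in step (a). The message length is thus $O(dK^2+KM\ln d)\le d^{2-3\delta/4}$, and there are $(2p+2)J$ messages. Lemma 5.2 gives $4pJ\ge\delta K\sqrt\kappa/1000$. The result follows since $J\le17K/\ln(1/\varepsilon)$. □

### 6.2 Large Spectral Ratios

Price and Xun [20] asked how large the ratio $\lambda_1/\lambda_2$ must be for one pass with nearly linear memory to suffice. They showed that a ratio of order $\ln n\ln d$ is enough. For a constant ratio $R$, their lower bound for general methods excludes only errors of order $R^{-2}$. Using many players, we exclude any constant correlation with the leading eigenvector until the ratio is almost logarithmic.

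**Theorem 6.2.** *Let $2\le R\le d/20$. For every $(p,M)$-method that outputs a unit vector, there is a matrix $\mathbf A\in\mathbb R^{d\times d}$ with $\lambda_1\ge R\lambda_2$ whose leading eigenvector $\mathbf v$ satisfies*

$$\mathbb E\langle\hat{\mathbf x},\mathbf v\rangle^2\le\frac{2M}{d^2}(80R)^{10Rp}+\frac4d.$$

*In particular, if $M\le d^{2-\delta}$ for a fixed $\delta>0$, constant correlation in one pass requires $R=\Omega(\ln d/\ln\ln d)$.*

*Proof.* Take $N=\lceil9R\rceil$ and $k=\lfloor d/N\rfloor$. Then $18\le N\le10R$, $k\ge2$ and $d/k\le2N$.

Represent $V_i'$ as the column space of a standard normal matrix $\boldsymbol\Gamma_i\in\mathbb R^{(d-1)\times(k-1)}$. By Theorem 2.1(a),(b), with probability at least $1/2$ all singular values of all the $\boldsymbol\Gamma_i$ are at least $0.7\sqrt d$, and $\|(\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_N)\|\le2.1\sqrt d$. On this event,

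$$\sum_i\mathbf P_i'\preceq\frac1{0.49d}\sum_i\boldsymbol\Gamma_i\boldsymbol\Gamma_i^T\preceq9\,\mathbf I,$$

so (4.1) gives $\lambda_1=N\ge R\lambda_2$.

The method yields a protocol with $t=Np$ messages. Fix its seed and put

$$U_j=\frac{d-k}k\sum_{i<j}I_i+\frac{tM}k.$$

Theorem 4.1 gives $I_j\le U_j$ for $j\le t$. Hence $U_{j+1}=U_j+\frac{d-k}kI_j\le\frac dkU_j$, and

$$I_t\le\frac{tM}d\Big(\frac dk\Big)^t\le\frac M{4d}(8N)^t.$$

By Lemma 2.1, after averaging over the seed,

$$\mathbb E\langle\hat{\mathbf x},\mathbf v\rangle^2\le\frac M{d^2}(80R)^{10Rp}+\frac2d.$$

Conditioning on the event above at most doubles this expectation. Some matrix in that event therefore satisfies the stated bound. □
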